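\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}
\usepackage{booktabs}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\SO}{SO(3)}
\newcommand{\SE}{SE(3)}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\begin{frontmatter}

\title{Torque Capacity of Geometric Impedance Control on $\SE$ under Large Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rotational spring of geometric impedance control exerts a bounded torque, so an external load can make the end-effector slip through a full turn. We ask which loads it can hold. We work away from kinematic singularities, for sufficiently large damping, and with motions that start on the reference. With scalar damping, time-varying torques are held inside the Wulff shape of the stiffness form. This set cannot be enlarged, and the loads that break any enlargement are built from Euler's free rigid body equations. Unless the stiffness is isotropic, a varying load can cause a slip although each of its values could be balanced statically. If $\chi$ is the ratio of the smallest to the largest rotational stiffness, the usable fraction of the static capacity lies between $2\sqrt{\chi}-2\chi$ and $2\sqrt{\chi}$, and we find it exactly for axisymmetric gains. Damping proportional to the stiffness keeps this fraction above $0.57$ for all positive definite gains.
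\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec:1}
Impedance control makes an end-effector respond to contact like a spring and a damper \citep{hogan}. For large rotations the spring must be defined on $\SO$, and a standard choice is the weighted trace potential \citep{koditschek,fasse,bullo}. From this potential, \citet{seo} built a tracking impedance controller on $\SE$. Its rotational gain $K_R$ is a matrix, so that a tool can be stiff about some axes and soft about others. Their stability theorems assume that the external wrench is zero.

Since $\SO$ is compact, the spring torque is bounded, and an excessive load spins the tool. It is natural to ask how much torque the controller can hold. For a heavily damped planar spring $\lambda\sin\theta$, the answer is $\lambda$, whether the load is constant or not. In space the two answers turn out to differ, and with matrix gains their ratio can be arbitrarily large.

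The closest earlier work concerns attitude estimation. Without inertia and with scalar damping, the closed loop has the form of the error equation of the complementary filter of \citet{mahony}. For that equation, \citet{berkane} showed that the unforced dynamics are linear in Rodrigues parameters, and studied local input-to-state stability. Almost global robustness to small disturbances is treated by \citet{vasconcelos} and, for general systems, by \citet{angeli}. These results bound the norm of the disturbance. A norm bound cannot certify more than the capacity of the softest axis, so it gives no credit for the stiff axes. We know of no earlier description of a maximal set of time-varying loads for an anisotropic spring.

In this paper we find such a set. All statements about the manipulator hold for sufficiently large damping and away from singularities, and time-varying loads act on a motion that starts on the reference. Let $\Lambda=\tr(K_R)I-K_R$ be the small-angle stiffness. For scalar damping, every torque history in a compact subset of the interior of
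\begin{equation}\label{eq:W}
\cW=\{\tau\in\mathbb{R}^3 : n^T\tau\le n^T\Lambda n \text{ for all } \|n\|=1\}
\end{equation}
keeps the orientation error below $90^\circ$. Every strictly larger convex set contains a torque history that produces a full turn. We then compare $\cW$ with the static capacity and obtain a square-root derating law with a sharp leading constant. The loss is not a resonance, and increasing a scalar damping gain does not remove it. Matching the damping matrix to $\Lambda$ limits it to a constant factor.

Several of our tools are known. The static balance equation is the Moser--Veselov equation \citep{moser}, whose solvability was analyzed through Riccati equations by \citet{cardoso}. Our static theorem uses that link and serves as a baseline. For other convex images of rotation groups, see \citet{ramachandran}. The linear quaternion equation below is a forced, homogeneous form of the linearization of \citet{berkane}; see also \citet{lohe}. The physical mechanism of the slip is the classical coning effect \citep{goodman}.

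Section~\ref{Sec:2} states the closed loop and reduces the question to a first-order model. Section~\ref{Sec:3} treats constant loads, time-varying loads, and the choice of damping. Section~\ref{Sec:4} evaluates the formulas for two gains, and Section~\ref{Sec:5} concludes.

\section{Loaded Manipulator Model}\label{Sec:2}
\subsection{The Rotational Spring}
We write $\hat a b=a\times b$, and $(\cdot)^\vee$ for the inverse of the hat map. Let $K_R$ be symmetric positive definite, with eigenvalues $k_1\ge k_2\ge k_3>0$ and right-handed orthonormal eigenvectors $u_1,u_2,u_3$. Components of vectors refer to this basis. The eigenvalues of $\Lambda$ are
\[
\lambda_1=k_2+k_3\;\le\;\lambda_2=k_1+k_3\;\le\;\lambda_3=k_1+k_2 .
\]
They satisfy $\lambda_3<\lambda_1+\lambda_2$. We call $u_1$ the soft axis and put $\chi=\lambda_1/\lambda_3$. The spring torque at $Q\in\SO$ is
\begin{equation}\label{eq:fR}
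f_R(Q)=(K_RQ-Q^TK_R)^\vee .
\end{equation}
Let $Q=e^{\theta\hat n}$ with $\|n\|=1$ and $\theta=\theta(Q)\in[0,\pi]$. Its unit quaternions are $(w,v)=\pm(\cos\frac\theta2,\,n\sin\frac\theta2)$. As shown in Appendix~\ref{App:1},
\begin{equation}\label{eq:fR2}
\begin{aligned}
f_R&=\sin\theta\,\Lambda n-(1-\cos\theta)\,n\times\Lambda n\\
&=2(w\Lambda v-v\times\Lambda v).
\end{aligned}
\end{equation}
The set $\{\theta<\pi\}$ is contractible. A loop based at $I$ is non-contractible exactly when its quaternion passes from $(1,0)$ to $(-1,0)$. We call such a loop a \emph{full turn}.

\subsection{Closed-Loop Dynamics}
Consider an arm with six revolute joints $q$, body Jacobian $J_b$, end-effector pose $g=(R,p)$, and reference $g_d=(R_d,p_d)$. Put $Q=R_d^TR$ and $x=R_d^T(p-p_d)$. In terms of the body velocity $V^b$, the dynamics and the control law of \citet{seo} are
\begin{align*}
&\tilde M\dot V^b+\tilde CV^b+\tilde G=\tilde T+\tilde T_e,\\
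&\tilde T=\tilde M\dot V_d^*+\tilde CV_d^*+\tilde G-f_g-K_de_V .
\end{align*}
Here $V_d^*=\mathrm{Ad}_{g^{-1}g_d}V_d^b$, $e_V=V^b-V_d^*=(e_v,e_\Omega)$, and $f_g=(f_p,f_R(Q))$ with $f_p=Q^TK_px$ and $K_p\succ0$. The external wrench $\tilde T_e=(F,\tau)$ is expressed in the end-effector frame. The closed loop is
\begin{equation}\label{eq:closed}
\begin{aligned}
&\dot x=Qe_v,\qquad \dot Q=Q\hat e_\Omega,\\
&\tilde M\dot e_V+\tilde Ce_V+K_de_V+f_g=\tilde T_e .
\end{aligned}
\end{equation}
We use two identities from that paper, namely $\dot{\tilde M}=\tilde C+\tilde C^T$ and $\dot f_g=B_Ke_V$, where
\begin{equation}\label{eq:BK}
B_K=\begin{bmatrix}Q^TK_pQ&\hat f_p\\0&\tr(K_RQ)I-Q^TK_R\end{bmatrix}.
\end{equation}
The first identity and \eqref{eq:closed} give
\begin{align}
\tfrac{d}{dt}\bigl(\tfrac12e_V^T\tilde Me_V\bigr)&=-e_V^TK_de_V+e_V^T(\tilde T_e-f_g),\label{eq:energy}\\
\tfrac{d}{dt}(\tilde Me_V)&=\tilde C^Te_V-K_de_V+\tilde T_e-f_g.\label{eq:momentum}
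\end{align}
We take $K_d=k_d\operatorname{blkdiag}(I,D)$ with a fixed $D\succ0$. The case $D=I$ is \emph{scalar damping}, the form used in the simulation of \citet{seo}.

\begin{assum}\label{assum:1}
The reference is $C^2$, with $p_d$ and $V_d^b$ bounded. A compact set $\cN$ of joint configurations is fixed on which $J_b$ is invertible. Statements about \eqref{eq:closed} apply for as long as $q(t)\in\cN$.
\end{assum}
It follows that $\tilde M$, $\tilde M^{-1}$ and $f_g$ are bounded, and that $\|\tilde C\|=O(1+\|e_V\|)$. Constants in $O(\cdot)$ never depend on $t$ or $k_d$.

\subsection{Safe Load Sets}
In the slow time $s=t/k_d$, with $'=d/ds$, neglecting inertia gives the reduced model
\begin{equation}\label{eq:reduced}
Q'=Q\hat\omega,\qquad D\omega+f_R(Q)=\tau,\qquad Q(0)=I .
\end{equation}

\begin{defn}
A \emph{load set} is a compact convex $\cU\subset\mathbb{R}^3$ with $0$ in its interior. Let $\Theta(\cU)$ be the supremum of $\theta(Q(s))$ in \eqref{eq:reduced} over all $s\ge0$ and all measurable $\tau(\cdot)$ with values in $\cU$. The set is \emph{safe} if $\Theta(\cU)<\pi$. A \emph{slip loop in $\cU$} is a smooth full turn $Q(s)$, equal to $I$ near both ends, whose load $D\omega+f_R(Q)$ stays in the interior of $\cU$.
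\end{defn}

A set that has a slip loop is not safe. For scalar damping the converse also holds. To see this, we use the fact (Appendix~\ref{App:1}) that for $D=I$ the quaternion of $Q$ is the normalization of the solution of the linear system
\begin{equation}\label{eq:linear}
w'=-\tfrac12\tau^Tv,\qquad v'=\tfrac12(w\tau+v\times\tau)-\Lambda v
\end{equation}
that starts at $(1,0)$.

\begin{lem}\label{lem:loop}
If $D=I$, every load set that is not safe has a slip loop.
\end{lem}
\begin{pf}
Let $\cU$ contain the ball of radius $\delta$ about $0$. Since $\Theta(\cU)=\pi$, unit states $(w,v)$ with $|w|$ arbitrarily small are reachable. From such a state apply the constant load $\delta v/\|v\|$. Initially $w'=-\delta\|v\|/2$, and $w''$ is uniformly bounded for a unit of time. Hence a state with $w<0$ is reachable.

Multiply the load that reaches it by a factor slightly below one, extend it by zero, mollify it, and shift it in time. The new load is smooth, compactly supported, and interior to $\cU$. It still leads to $w<0$, because solutions of \eqref{eq:linear} depend continuously on the load in $L^1$.

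After the load ends, $w$ is constant and $v$ decays exponentially. Cut $v$ off smoothly over a late interval of unit length. The load needed for this is arbitrarily small, and the unit quaternion ends at $(-1,0)$.
\end{pf}

The next theorem shows that these notions decide the behavior of the manipulator itself. Its proof uses a change of variable that is customary in singular perturbations.

\begin{thm}\label{thm:transfer}
Suppose Assumption~\ref{assum:1} holds. Let $\cU$ be a load set, and start \eqref{eq:closed} from $g=g_d$, $e_V=0$.
\begin{enumerate}
\item[(a)] Fix $\rho\in(0,1)$ and $\bar F\ge0$. For all sufficiently large $k_d$, every measurable wrench with $\|F\|\le\bar F$ and $\tau\in\rho\,\cU$ gives $\theta(Q(t))\le\Theta(\cU)+O(k_d^{-2})$, uniformly in time and in the wrench.
\item[(b)] Let $Q_*(s)$ be a slip loop in $\cU$. For all sufficiently large $k_d$, there is a wrench with $\tau\in\cU$ and $F=O(k_d^{-1})$ under which $p=p_d$ and $Q(t)=Q_*(t/k_d)$. Thus the end-effector makes a full turn, unless the arm leaves $\cN$ first.
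\end{enumerate}
\end{thm}
\begin{pf}
(a) The right side of \eqref{eq:energy} is negative when $\|e_V\|$ exceeds a constant times $k_d^{-1}$. Hence $e_V=O(k_d^{-1})$. Let $z$ be $k_d^{-1}D^{-1}$ times the last three components of $\tilde Me_V$. Then $z(0)=0$ and $z=O(k_d^{-2})$. By \eqref{eq:momentum},
\[
k_dD(e_\Omega+\dot z)=\tau-f_R(Q)+O(k_d^{-1}),
\]
and in particular $\dot z=O(k_d^{-1})$. The body angular velocity of $\bar Q=Qe^{\hat z}$ is therefore $e_\Omega+\dot z+O(k_d^{-3})$, and $f_R(\bar Q)=f_R(Q)+O(k_d^{-2})$. So $\bar Q$ solves \eqref{eq:reduced} exactly, with a load $\tau+O(k_d^{-1})$. This load lies in $\cU$ for large $k_d$, and we obtain $\theta(Q)\le\Theta(\cU)+\|z\|$.

(b) Let $\omega_*$ and $\tau_*$ be the angular velocity and the load of the loop. The stated motion has $e_V=k_d^{-1}(0,\omega_*)$ and $\dot e_V=O(k_d^{-2})$. By \eqref{eq:closed}, it is produced by the wrench
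\[
(0,\tau_*)+\tilde M\dot e_V+\tilde Ce_V=(0,\tau_*)+O(k_d^{-1}).
\]
The values of $\tau_*$ form a compact subset of the interior of $\cU$, which proves the claim.
\end{pf}

\section{Torque Capacity of the Geometric Spring}\label{Sec:3}
\subsection{Constant Loads}
Under a constant wrench, an equilibrium of \eqref{eq:closed} is a solution of $x=K_p^{-1}QF$ and $f_R(Q)=\tau$. We therefore define the \emph{static capacity} $\cH$, together with a comparison ellipsoid $\cE$:
\[
\cH=f_R(\SO),\qquad \cE=\{\tau:\|\Lambda^{-1}\tau\|\le1\}.
\]
Let $\|\cdot\|_*$ denote the sum of the singular values.

\begin{thm}\label{thm:static}
The set $\cH$ is convex, with support function $h(u)=\|\hat uK_R\|_*$, and $\cE\subseteq\cH\subseteq\sqrt2\,\cE$. Suppose further that Assumption~\ref{assum:1} holds, $D=I$, and the wrench is constant with $\tau$ interior to $\cH$. Then one of the equilibria of \eqref{eq:closed} is locally exponentially stable for all sufficiently large $k_d$.
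\end{thm}
\begin{pf}
Let $\cH'$ be the image of the operator norm ball $\|Z\|\le1$ under the surjective linear map $Z\mapsto(K_RZ-Z^TK_R)^\vee$. It is a symmetric convex body containing $\cH$. Its support function is
\[
\max_{\|Z\|\le1}-\tr(\hat uK_RZ)=h(u).
\]
An interior point $\tau$ of $\cH'$ has a preimage with $\|Z\|<1$. Put $A=-Z^TK_R$ and $N=K_R^2-A^TA\succ0$. The linear-quadratic regulator equation
\[
A^TY+YA-Y^2+N=0
\]
has input matrix $I$ and a positive definite state weight. It thus has a symmetric solution $Y$ with $A-Y$ Hurwitz \citep{anderson}.

Let $X=Y-A^T$. Then $XX^T=K_R^2$ and $X-X^T=\hat\tau$. All eigenvalues of $X$ have positive real part, so $\det X>0$. Hence $Q=K_R^{-1}X$ lies in $\SO$ and $f_R(Q)=\tau$. Since $\cH$ is compact, $\cH=\cH'$.

At this $Q$, the lower diagonal block of \eqref{eq:BK} is $\tr(X)I-X^T$. Its eigenvalues are the pairwise sums of those of $X$, so $-B_K$ is Hurwitz. Appendix~\ref{App:2} shows that this gives the stability claim.

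By \eqref{eq:fR2}, $\Lambda n=\frac12f_R(e^{\pi\hat n/2})-\frac12f_R(e^{-\pi\hat n/2})$. This lies in $\cH$ by symmetry and convexity, so $\cE\subseteq\cH$. Finally, $\hat uK_R$ has rank at most two, so
\[
h(u)^2\le2\|\hat uK_R\|_F^2=2u^T\bigl(\tr(K_R^2)I-K_R^2\bigr)u\le2\|\Lambda u\|^2 .
\]
This gives $\cH\subseteq\sqrt2\,\cE$.
\end{pf}

\subsection{Time-Varying Loads}
In this subsection and the next, $D=I$. The set $\cW$ in \eqref{eq:W} is the Wulff shape \citep{schneider} of the function $\mu(n)=n^T\Lambda n$ on the unit sphere. It is a load set and contains the ball of radius $\lambda_1$. For a unit vector $n$ define
\[
\tau_E(n)=2\Lambda n-\mu(n)\,n,\quad\text{so that}\quad n^T\tau_E(n)=\mu(n).
\]

\begin{lem}\label{lem:boundary}
$\partial\cW=\{\tau_E(n):\|n\|=1,\ \mu(n)\le2\lambda_1\}$.
\end{lem}
\begin{pf}
A point $\tau$ lies on $\partial\cW$ exactly when $\mu(m)-m^T\tau$ has minimum zero over unit $m$. At a minimizer $n$, the Lagrange condition and $n^T\tau=\mu(n)$ give $\tau=\tau_E(n)$. For unit $m$ and $n$,
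\[
\mu(m)-m^T\tau_E(n)=(m-n)^T\bigl(\Lambda-\tfrac12\mu(n)I\bigr)(m-n).
\]
The lines spanned by the chords $m-n$ are dense among all lines through $0$. So this expression is nonnegative for all $m$ exactly when $\mu(n)\le2\lambda_1$.
\end{pf}

Now let $n(s)$ solve
\begin{equation}\label{eq:euler}
n'=n\times\Lambda n,\qquad\|n\|=1 .
\end{equation}
This is Euler's equation for the angular momentum of a free rigid body, with $\Lambda$ in place of the inverse inertia. It conserves $\mu(n)$. We call $\tau_E(n(s))$ an \emph{Euler load} of level $\mu$. By Lemma~\ref{lem:boundary}, Euler loads sweep out all of $\partial\cW$. The key fact is that those of level below $2\lambda_1$ bring the spring to the point of slipping.

\begin{lem}\label{lem:euler}
Let $n(s)$, $s\in\mathbb{R}$, solve \eqref{eq:euler} with level $\mu<2\lambda_1$. Suppose a load set $\cU$ contains $\tau_E(n(s))$ for all $s$, and also a torque $\tau_0$ with $n(0)^T\tau_0>\mu$. Then $\cU$ is not safe.
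\end{lem}
\begin{pf}
Put $L=\Lambda-\frac\mu2I$ and $\ell=\lambda_1-\frac\mu2>0$. Then $L\succeq\ell I$, $\tau_E=2Ln$, $n^TLn=\frac\mu2$, and $n'=n\times Ln$.

We first describe all solutions of \eqref{eq:linear} under the Euler load. Multiplying $(w,v)$ by $e^{\mu s/2}$ does not change $Q$, and it gives
\[
w'=\tfrac\mu2w-n^TLv,\qquad v'=wLn+v\times Ln-Lv .
\]
In terms of $y=v-wn$, these equations become
\begin{equation}\label{eq:y}
w'=-n^TLy,\qquad y'=-Ly+y\times Ln+(n^TLy)\,n .
\end{equation}
The quantity $a=n^Ty=n^Tv-w$ is conserved, because
\[
a'=(n\times Ln)^Ty+n^T(y\times Ln)=0 .
\]
Next, $\frac12(\|y\|^2)'=-y^TLy+a\,n^TLy$. Hence $\|y\|$ never exceeds the larger of its initial value and $|a|\,\|L\|/\ell$. The same identity and \eqref{eq:y} give
\begin{equation}\label{eq:drift}
\bigl(aw+\tfrac12\|y\|^2\bigr)'=-y^TLy\le-\ell a^2 .
\end{equation}
So $w\to+\infty$ if $a<0$, and $w\to-\infty$ if $a>0$.

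We now build a load in three steps. First, start from $(1,0)$ at time $-s_1$ and apply the Euler load until time $0$. Here $a=-1$, so $\|y\|\le\|L\|/\ell$, and \eqref{eq:drift} gives $w(0)\ge\ell s_1$. After division by $w(0)$, the state at time $0$ tends to $(1,n(0))$ as $s_1\to\infty$.

Second, apply $\tau_0$ on an interval $[0,\delta]$, and keep the notation $a=n(s)^Tv-w$. For the solution of \eqref{eq:linear} that starts exactly at $(1,n(0))$,
\[
a(0)=0,\qquad a'(0)=n(0)^T\tau_0-\mu>0 .
\]
Fix $\delta>0$ with $a(\delta)>0$. By continuity, the actual solution also has $a(\delta)>0$ when $s_1$ is large.

Third, resume the Euler load at time $\delta$. Now $a>0$, so $w\to-\infty$. Thus $w$ passes through zero, where $\theta=\pi$.
\end{pf}

\begin{thm}\label{thm:wulff}
Let $D=I$.
\begin{enumerate}
\item[(a)] For $0<\rho\le1$, $\Theta(\rho\cW)=\arcsin\rho$. In particular, $\cW$ is safe.
\item[(b)] Every load set that strictly contains $\cW$ has a slip loop.
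\item[(c)] Suppose $K_R$ and a load set $\cU$ are invariant under the rotations about a common axis. Then $\cU$ is safe if and only if $\cU\subseteq\cW$.
\end{enumerate}
\end{thm}
\begin{pf}
(a) Write $Q=e^{\theta\hat n}$. For $0<\theta<\pi$ we have $\theta'=n^T\omega$, so by \eqref{eq:fR2},
\[
\theta'=n^T\tau-\mu(n)\sin\theta\le\lambda_3\max\{\rho-\sin\theta,\,0\}.
\]
The right side is Lipschitz and vanishes at $\arcsin\rho$. By comparison, $\theta\le\arcsin\rho$. Under the constant load $\rho\lambda_1u_1$, the angle tends to this value.

(b) Let $\tau_0\in\cU\setminus\cW$. By Lemma~\ref{lem:boundary}, $\tau_0=c\,\tau_E(n)$ with $c>1$ and $\mu(n)\le2\lambda_1$. Thus $n^T\tau_0>\mu(n)$. Every local minimum of $\mu$ on the sphere has value $\lambda_1$. We can therefore perturb $n$, if necessary, so that $\mu(n)<2\lambda_1$ and still $n^T\tau_0>\mu(n)$. The Euler load through $n$ lies in $\partial\cW\subset\cU$. Lemmas~\ref{lem:euler} and \ref{lem:loop} apply.

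(c) Sufficiency follows from (a). Conversely, let $\tau_0\in\cU\setminus\cW$ and choose $n$ as in (b). The point $\tau_0/c$ is interior to $\cU$, so $\tau_E(n)\in\cU$ if the perturbation is small. For axisymmetric $\Lambda$, \eqref{eq:euler} rotates $n$ about the axis, and $\tau_E(n)$ rotates with it. The whole Euler load therefore lies in $\cU$, and Lemma~\ref{lem:euler} applies.
\end{pf}

Together with Theorem~\ref{thm:transfer}, this proves the statement about $\cW$ in the introduction.

\begin{rem}
A torque $\tau$ lies in $\cW$ if and only if
\begin{equation}\label{eq:lmi}
\begin{bmatrix}\eta&\tau^T/2\\ \tau/2&\Lambda-\eta I\end{bmatrix}\succeq0\quad\text{for some }\eta\in\mathbb{R}.
\end{equation}
Testing \eqref{eq:lmi} with $(1,-n)$ gives \eqref{eq:W}. Conversely, for $\tau_E(n)\in\partial\cW$ and $\eta=\mu(n)/2$, the matrix equals $[\,n\;\;I\,]^T(\Lambda-\eta I)[\,n\;\;I\,]\succeq0$, and convexity covers the rest of $\cW$. Condition \eqref{eq:lmi} is linear in $(K_R,\eta)$. Requiring $\cW$ to contain a given polytope of task loads is thus a semidefinite constraint on the gains.
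\end{rem}

\subsection{The Usable Fraction of the Static Capacity}
We compare the two kinds of load through
\[
\rho_*=\sup\{\rho>0:\rho\cH\text{ is safe}\}.
\]

\begin{thm}\label{thm:derate}
Let $D=I$ and
\[
\rho_0=1-\frac{(\sqrt{\lambda_3}-\sqrt{\lambda_1})^2}{\lambda_2}.
\]
Then
\begin{equation}\label{eq:derate}
2\sqrt\chi-2\chi\;\le\;\rho_0\;\le\;\rho_*\;\le\;\min\{1,\,2\sqrt\chi\}.
\end{equation}
If $K_R$ has a repeated eigenvalue, then $\rho_*=\rho_0$. Moreover, $\rho_*=1$ if and only if $K_R$ is a multiple of $I$.
\end{thm}
\begin{pf}
The inclusion $\rho\cH\subseteq\cW$ means that $\rho h(n)\le\mu(n)$ for all unit $n$. Appendix~\ref{App:3} shows that
\begin{equation}\label{eq:rho0}
\min_{\|n\|=1}\frac{\mu(n)}{h(n)}=\frac{2\sqrt{\lambda_1\lambda_3}-2k_2}{\lambda_2}=\rho_0 .
\end{equation}
So $\rho_*\ge\rho_0$ by Theorem~\ref{thm:wulff}(a). If $K_R$ has a repeated eigenvalue, $\cH$ is a body of revolution, and Theorem~\ref{thm:wulff}(c) gives equality. The first inequality in \eqref{eq:derate} follows from \eqref{eq:rho0}, since $k_2\le\lambda_1$ and $\lambda_2\le\lambda_3$.

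For the upper bounds, let $r(\mu)$ be the maximum of $\|\Lambda^{-1}\tau_E(n)\|$ over unit vectors of level $\mu$. If $\rho>r(\mu)$, the Euler loads of that level are interior to $\rho\,\cE\subseteq\rho\cH$. Lemma~\ref{lem:euler}, with $\tau_0$ a slightly larger multiple of $\tau_E(n(0))$, then gives
\begin{equation}\label{eq:r}
\rho_*\le r(\mu)\quad\text{for } \mu\in[\lambda_1,\lambda_3],\ \mu<2\lambda_1 .
\end{equation}
Put $b_i=\lambda_i/\mu>\frac12$. Since $\sum n_i^2(2b_i-1)=1$,
\[
1-\|\Lambda^{-1}\tau_E(n)\|^2=\sum_in_i^2\,\frac{(2b_i-1)(b_i-1)^2}{b_i^2}.
\]
Hence $\rho_*\le1$. If $K_R$ is not a multiple of $I$, we can choose $\mu$ different from every $\lambda_i$, and then $\rho_*<1$. Otherwise $\rho_0=1$.

It remains to prove $\rho_*\le2\sqrt\chi$ when $\chi<\frac14$. Let $\mu\uparrow2\lambda_1$ in \eqref{eq:r}. By compactness, $\rho_*\le r(2\lambda_1)$. For $i=2,3$ we have $\lambda_3\le\lambda_i+\lambda_1$, so $(\lambda_i-\lambda_1)\lambda_3\le\lambda_i^2$. At level $2\lambda_1$, this gives
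\begin{align*}
\|\Lambda^{-1}\tau_E(n)\|^2&=4\sum_i\frac{(\lambda_i-\lambda_1)^2}{\lambda_i^2}\,n_i^2\\
&\le\frac4{\lambda_3}\sum_i(\lambda_i-\lambda_1)n_i^2=4\chi ,
\end{align*}
which completes the proof.
\end{pf}

\subsection{Choice of the Damping Matrix}
We now let $D=\diag(d_1,d_2,d_3)$ in the basis $u_i$, and define $\rho_*$ with this $D$. The following theorem traces the loss of capacity to slow relaxation about the soft axis, and shows how to limit it.

\begin{thm}\label{thm:damping}
Let $\gamma=\chi\max\{d_2,d_3\}/d_1$.
\begin{enumerate}
\item[(a)] If $\gamma<1$, there is a slip loop in $7\sqrt\gamma\,\cE$ along which the soft axis tilts by at most $\arcsin\sqrt\gamma$. In particular, $\rho_*\le7\sqrt\gamma$.
\item[(b)] If $D$ is a multiple of $\Lambda$, then $\Theta(\rho\,\cE)\le\pi/2$ for all $\rho<1-3^{-3/2}$, and for all $\rho<1$ if $K_R$ has a repeated eigenvalue. In particular, $\rho_*>0.57$ for every $K_R\succ0$.
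\end{enumerate}
\end{thm}
\begin{pf}
(a) Write $Q=e^{\alpha_1\hat u_1}e^{\beta\hat u_2}e^{\alpha_2\hat u_1}$, with tilt $\beta$ and twist $\psi=\alpha_1+\alpha_2$. Let $\perp$ denote the part of a vector orthogonal to $u_1$. Then
\[
(w,v_1)=\cos\tfrac\beta2\,\bigl(\cos\tfrac\psi2,\sin\tfrac\psi2\bigr),\qquad\|v_\perp\|=\sin\tfrac\beta2 .
\]
We have $|u_1^Tf_R|\le h(u_1)=\lambda_1$. Also, $(v\times\Lambda v)_\perp=v_1u_1\times(\Lambda-\lambda_1I)v_\perp$, so \eqref{eq:fR2} gives
\[
\|(f_R)_\perp\|\le2\lambda_3\|v_\perp\|(|w|+|v_1|)\le\sqrt2\,\lambda_3\sin\beta .
\]
The loop has three stages. We raise $\beta$ from $0$ to $\arcsin\sqrt\gamma$ at $\alpha_1=\alpha_2=0$, then increase $\psi$ to $2\pi$ at fixed tilt, and then lower $\beta$ to $0$ at fixed $\alpha_1,\alpha_2$. The quaternion ends at $(-1,0)$.

In the first and third stages, $Q$ is a rotation by $\beta$ about a unit axis $n\perp u_1$, and $n\times\Lambda n=(\lambda_3-\lambda_2)n_2n_3u_1$. Since $\lambda_3-\lambda_2<\lambda_1$, \eqref{eq:fR2} gives $\|\Lambda^{-1}f_R\|\le2\sqrt\gamma$. These stages are admissible when traversed slowly.

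In the second stage, $\omega=\alpha_1'Q^Tu_1+\alpha_2'u_1$. Take $\alpha_1'=2\lambda_1/(d_1\gamma)$, and choose $\alpha_2'$ so that $d_1\omega_1=-u_1^Tf_R$. The load then has no component along $u_1$. Nevertheless,
\[
\psi'=\omega_1+\alpha_1'(1-\cos\beta)\ge\frac{\lambda_1}{d_1}\Bigl(\frac2{1+\cos\beta}-1\Bigr)>0 ,
\]
so $\psi$ reaches $2\pi$. Since $\|\omega_\perp\|=\alpha_1'\sqrt\gamma$, we have $\|\tau\|\le(2+\sqrt2)\lambda_3\sqrt\gamma$. With $\lambda_3<2\lambda_2$, this gives $\|\Lambda^{-1}\tau\|<7\sqrt\gamma$.

Finally, slow the motion to a smooth stop near the ends of each stage. This replaces the load by a convex combination of itself and $f_R(Q)$, and both are interior to $7\sqrt\gamma\,\cE$ there.

(b) Scaling $D$ only rescales $s$, so let $D=\Lambda$. For $Q=e^{\theta\hat n}$ and $\tau\in\rho\,\cE$, \eqref{eq:fR2} gives
\[
\theta'\le\rho-\sin\theta+(1-\cos\theta)\Delta,
\]
where $\Delta=\det[\Lambda^{-1}n,\,n,\,\Lambda n]$. By the Vandermonde formula,
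\[
\Delta=n_1n_2n_3\cdot\frac{\lambda_2-\lambda_1}{\lambda_2}\cdot\frac{\lambda_3-\lambda_1}{\lambda_3}\cdot\frac{\lambda_3-\lambda_2}{\lambda_1}.
\]
Each fraction lies in $[0,1)$, so $|\Delta|\le3^{-3/2}$. If an eigenvalue is repeated, $\Delta=0$. For the stated $\rho$, $\theta'$ is therefore negative near $\theta=\pi/2$. Since $\cH\subseteq\sqrt2\,\cE$, we obtain $\rho_*\ge(1-3^{-3/2})/\sqrt2>0.57$.
\end{pf}

\begin{rem}
Theorem~\ref{thm:damping} has two practical consequences.
\begin{enumerate}
\item The square-root rule $D\propto\Lambda^{1/2}$, familiar from critical damping, gives $\gamma=\sqrt\chi$. The usable fraction then still tends to zero with $\chi$.
\item A slip need not approach a singularity. Suppose the reference is fixed and nonsingular, and the soft axis through the tool origin is the axis of an unlimited last joint. The rank of $J_b$ does not depend on that joint angle. For small $\gamma$, the loop in (a) stays near the resulting circle of nonsingular configurations.
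\end{enumerate}
\end{rem}

\section{Numerical Examples}\label{Sec:4}
Table~\ref{table:1} evaluates the formulas above; no simulation is involved. Gain~A is $K_R=\diag(10,30,100)$, used by \citet{seo}. Gain~B is $K_R=\diag(0.5,0.5,99.5)$, for a tool that should point accurately but twist easily. The entries for time-varying loads describe the limit of large $k_d$.

Along $u_i$, the set $\cH$ extends to $\lambda_i$. By \eqref{eq:W}, $\cW$ extends to $\lambda_i$ if $\lambda_i\le2\lambda_1$, and to $2\sqrt{\lambda_1(\lambda_i-\lambda_1)}$ otherwise. The upper bound on $\rho_*$ for gain~A is \eqref{eq:r} with $\mu=60$, where the maximum occurs at $(n_1^2,n_2^2,n_3^2)=(\frac57,\frac27,0)$.

\begin{table}[t]
\caption{Torque capacities (N\,m) and usable fractions}
\label{table:1}
\scriptsize
\centering
\begin{tabular}{l|c|c}
\toprule
Quantity & Gain A & Gain B\\
\midrule
Radius of the largest safe ball, $D=I$ & $40$ & $1$\\
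Extent of $\cH$ along $u_1,u_2,u_3$ & $40,\,110,\,130$ & $1,\,100,\,100$\\
Extent of $\cW$ along $u_1,u_2,u_3$ & $40,\,105.8,\,120$ & $1,\,19.9,\,19.9$\\
$\rho_*$ for $D=I$ & in $[0.765,\,0.885]$ & $0.19$\\
\bottomrule
\end{tabular}
\end{table}

Gain~B balances a constant bending torque of up to $100$\,N\,m in any direction perpendicular to the tool axis. With scalar damping, a load set that contains all bending torques of one magnitude above $2\sqrt{99}\approx19.9$\,N\,m is not safe, however small its extent along the tool axis. With $D\propto\Lambda$, every bending amplitude below $100$\,N\,m is held.

\section{Conclusion and Future Works}\label{Sec:5}
We have studied the loads that geometric impedance control can hold, for large damping and away from singularities. With scalar damping, the Wulff shape of the stiffness form is a maximal safe set, and its boundary consists of Euler loads. The usable fraction of the static capacity is $2\sqrt\chi+O(\chi)$. Stiffness-proportional damping keeps it above $0.57$.

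Three questions remain open. We have not computed how large $k_d$ must be, and light damping is not covered. Without rotational symmetry, we have shown that $\cW$ is maximal, but we have not classified all maximal safe sets. When the three stiffnesses are distinct, we have bounded $\rho_*$ but not found its exact value.

\appendix
\section{}

\subsection{Derivation of \eqref{eq:fR2} and \eqref{eq:linear}}\label{App:1}
Insert $Q=I+\sin\theta\,\hat n+(1-\cos\theta)(nn^T-I)$ into \eqref{eq:fR}. The identities
\begin{align*}
(K_R\hat n+\hat nK_R)^\vee&=\Lambda n,\\
(K_Rnn^T-nn^TK_R)^\vee&=n\times K_Rn=-n\times\Lambda n
\end{align*}
give \eqref{eq:fR2}. The unit quaternion obeys
\[
w'=-\tfrac12v^T\omega,\qquad v'=\tfrac12(w\omega+v\times\omega).
\]
The first equation gives $\theta'=n^T\omega$. For $\omega=\tau-f_R$, use $w^2+\|v\|^2=1$ and
\[
v\times(v\times\Lambda v)=(v^T\Lambda v)v-\|v\|^2\Lambda v
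\]
to obtain
\begin{align*}
w'&=-\tfrac12\tau^Tv+(v^T\Lambda v)\,w,\\
v'&=\tfrac12(w\tau+v\times\tau)-\Lambda v+(v^T\Lambda v)\,v .
\end{align*}
The last terms only multiply $(w,v)$ by a positive scalar function. Removing them gives \eqref{eq:linear}.

\subsection{Stability of the loaded equilibrium}\label{App:2}
Let $B$ be the value of $B_K$ at the equilibrium, with $-B$ Hurwitz. Since $B$ is invertible, $\phi=f_g-\tilde T_e$ is a local coordinate for the pose error, and $B_K-B=O(\|\phi\|)$. Let $S\succ0$ solve $SB+B^TS=2I$, and put
\[
\nu=k_de_V,\qquad \xi=\phi+k_d^{-1}B\tilde Me_V .
\]
By \eqref{eq:momentum} with $K_d=k_dI$,
\[
k_d\dot\xi=-B\phi+(B_K-B)\nu+k_d^{-1}B\tilde C^T\nu .
\]
Consider $U=\xi^TS\xi+e_V^T\tilde Me_V$. We have $\xi=\phi+O(k_d^{-2}\|\nu\|)$. For $\|e_V\|\le1$ and $k_d\ge1$, \eqref{eq:energy} therefore gives
\begin{align*}
k_d\dot U={}&-2\|\phi\|^2-2\|\nu\|^2-2\nu^T\phi\\
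&+O(\|\phi\|+k_d^{-1})\,(\|\phi\|^2+\|\nu\|^2).
\end{align*}
For large $k_d$ and small $\|\phi\|$, this is at most $-\frac12(\|\phi\|^2+\|\nu\|^2)$. For each fixed $k_d$, the function $U$ lies between two positive multiples of $\|\phi\|^2+\|e_V\|^2$, uniformly in time. Local exponential stability follows.

\subsection{Derivation of \eqref{eq:rho0}}\label{App:3}
Let $\|n\|=1$, and let $\sigma_1\ge\sigma_2$ be the nonzero singular values of $\hat nK_R$, so that $h=h(n)=\sigma_1+\sigma_2$. Their squares are the eigenvalues of the compression of $K_R^2$ to $n^\perp$. By interlacing,
\[
k_1\ge\sigma_1\ge k_2\ge\sigma_2\ge k_3 .
\]
The compression of a symmetric matrix $N$ to $n^\perp$ has determinant $n^T\operatorname{adj}(N)n$. Take $N=K_R^2-k_2^2I$, and put $\kappa=(k_1-k_2)(k_2-k_3)$. This gives
\[
(\sigma_1^2-k_2^2)(k_2^2-\sigma_2^2)=\lambda_1\lambda_3\,\kappa\,n_2^2 .
\]
Since $(\sigma_1+k_2)(k_2+\sigma_2)\le2\lambda_1\lambda_3$, it follows that
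\begin{equation}\label{eq:kappa}
\kappa\,n_2^2\le2(\sigma_1-k_2)(k_2-\sigma_2),
\end{equation}
and both sides vanish when $n_2=0$.

Next, checking each eigenvalue shows that
\[
\lambda_2K_R=K_R^2+k_1k_3I+\kappa\,u_2u_2^T .
\]
Take the trace of the compression to $n^\perp$. Using \eqref{eq:kappa} and $2k_2^2+2k_1k_3+\kappa=\lambda_1\lambda_3$, we obtain
\begin{align*}
\lambda_2\,\mu(n)&=\sigma_1^2+\sigma_2^2+2k_1k_3+\kappa(1-n_2^2)\\
&\ge h^2-2k_2h+\lambda_1\lambda_3\\
&\ge\bigl(2\sqrt{\lambda_1\lambda_3}-2k_2\bigr)h .
\end{align*}
On the circle $n_2=0$, the function $h$ takes every value between $h(u_1)=\lambda_1$ and $h(u_3)=\lambda_3$. At a point where $h=\sqrt{\lambda_1\lambda_3}$, both inequalities are equalities. Finally, $2k_2=\lambda_1+\lambda_3-\lambda_2$ gives the second equality in \eqref{eq:rho0}.

\end{document}
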